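# A Dichotomy for Regularizers in Private Decentralized Dual Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract:** Private decentralized dual averaging accepts any strongly convex regularizer, and its privacy analysis ignores the regularizer when all dual states are public. We show that when only one node's states are observed, the regularizer decides whether the network amplifies privacy. Call a regularizer *selective* if, on a set of dual states of positive measure, it pins the model in some directions but not in all. For long runs and arbitrary convex Lipschitz losses we prove that: *i*) with a non-selective regularizer, the whole trajectory of a node is exactly as private as the output of a trusted curator, so the noise variance can be divided by the number of nodes and the centralized utility is attained; *ii*) with any selective regularizer, only a constant factor can be saved on a ring. All differentiable regularizers and the Euclidean-norm penalty are of the first kind. The elastic net, the group lasso, the nuclear norm and ball constraints are of the second.

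*Keywords:* Dual averaging, differential privacy, privacy amplification, non-smooth regularization, distributed optimization.

## 1. INTRODUCTION

In decentralized dual averaging (DDA), nodes gossip accumulated subgradients and convert them into models through a shared regularizer (Duchi et al., 2012). The regularizer is never linearized, so the models can be exactly sparse or lie exactly on a constraint (Xiao, 2010; Lee and Wright, 2012). This is a main reason to use the method.

Liu et al. (2022) proposed a version with differential privacy (DP) for non-smooth losses and arbitrary strongly convex regularizers. With $q$ records per node in dimension $m$, its utility loss is $\mathcal O(m\log(1/\delta)/(q\epsilon)^2)$. Liu et al. (2023) added random node activation. Both papers reveal the dual states of all $n$ nodes to the adversary. The models are then functions of public information, and the regularizer drops out of the privacy analysis.

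An adversary who sees less may also be hindered by the noise of other nodes (Cyffers and Bellet, 2022; Cyffers et al., 2022; Bellet et al., 2025). The closest result is due to Koskela and Kulkarni (2025), who study an observer of one node in gossip averaging. They express the leakage through a Toeplitz symbol whose value at frequency zero is $1/n$, and obtain the trusted-curator rate when no frequency exceeds this value. That condition fails for nearby nodes on a ring. Their guarantee also requires inputs that depend only on the data and the released view, which, as they note, excludes gradients evaluated at hidden states. The usual tool for hidden states needs smooth convex losses (Feldman et al., 2018), and hiding states can be useless for non-convex losses (Annamalai, 2024).

In DDA the regularizer determines where the subgradients are evaluated. This suggests a question. *For which regularizers can the network stand in for a trusted curator?*

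We give a complete answer for long runs. The obstruction is the ability to select structure, which is the property that motivates dual averaging. Without it, non-smooth convex losses leak no more than linear ones, and no condition on the network beyond a spectral gap is needed. With it, a single record cancels the amplification. To our knowledge, neither direction was known. The positive direction rests on a fact about convex functions: for almost every dual state, if the regularizer is differentiable at the resulting model, then so is any given convex loss.

Section 2 fixes the model. Section 3 states the results, and Section 4 classifies common regularizers. The main proofs are in the appendices.

## 2. PRELIMINARIES

### 2.1 Basic Setup

The mixing matrix $W\in[0,1]^{n\times n}$ is symmetric and doubly stochastic, with $\beta=\|W-\mathbf 1\mathbf 1^\top/n\|<1$. Put $\chi=1/(1-\beta)$, and let $\lambda_{\min}>-1$ be the least eigenvalue of $W$.

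Node $j$ holds a dataset $D_j$ of $q$ records. We identify a record with its loss $\ell$, a convex $L$-Lipschitz function on $\mathbb R^m$, together with a Borel selection $g_\ell(x)\in\partial\ell(x)$. The nodes seek the minimizer $x^*$ of

$$F(x)=\frac1{nq}\sum_{j=1}^n\sum_{\ell\in D_j}\ell(x)+h(x),$$

where $h$ is proper, closed and $\mu$-strongly convex. The map

$$X(u)=\operatorname*{argmin}_x\{h(x)-\langle u,x\rangle\}=\nabla h^*(u)$$

is $1/\mu$-Lipschitz, and $X(u)=x$ if and only if $u\in\partial h(x)$.

We write $[x]_k$ for a coordinate, $|U|$ for Lebesgue measure, and $\xi$ for a standard Gaussian vector in $\mathbb R^m$. Node variables are stacked into $n\times m$ matrices with the Frobenius norm. Their averages over nodes are written $\bar z$, $\bar\zeta$.

### 2.2 Private DDA Algorithm

We use the algorithm of Liu et al. (2022) with the weights of their Corollary 1. Let $A(t)=t(t+1)/2$ and $z(1)=0$. At step $t=1,\dots,T$, node $j$ draws $\ell$ uniformly from $D_j$, draws $\nu_j(t)\sim\mathcal N(0,\sigma^2I)$, and computes

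$$u_j(t)=-z_j(t)/A(t),\qquad x_j(t)=X(u_j(t)),\qquad \zeta_j(t)=g_\ell(x_j(t))+\nu_j(t).$$

The states are then mixed:

$$z(t+1)=W\big(z(t)+t\zeta(t)\big),\qquad\text{so that}\qquad z(t)=\sum_{\tau<t}\tau W^{t-\tau}\zeta(\tau).\tag{1}$$

Node $j$ outputs $\tilde x_j=A(T)^{-1}\sum_{t\le T}t\,x_j(t)$. As in that paper, the variance is proportional to the horizon. We write $\sigma^2=s^2T$ and keep $s>0$ fixed as $T$ grows.

Let $M=\sqrt n(3L+\sqrt m\sigma)$. Whenever all inputs satisfy $\|\zeta(\tau)\|_{L^2}\le M$,

$$\|z(t)-\mathbf 1\bar z(t)^\top\|_{L^2}\le\chi Mt,\qquad \|u(t)-u(t-1)\|_{L^2}\le 8\chi M/t.\tag{2}$$

The first bound follows from (1). The second follows from the first, from $\|u(t-1)\|_{L^2}\le M$, and from

$$u(t)-u(t-1)=-\frac{(t-1)W\zeta(t-1)+(W-I)z(t-1)}{A(t)}-\frac{2u(t-1)}{t+1}.$$

### 2.3 Differential Privacy

The adversary observes $Z_v=(z_v(t))_{t\le T+1}$ for one node $v$. This determines all models of $v$, including its output.

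*Definition 1.* The privacy profile of $Z_v$ is

$$\delta_T(\epsilon)=\sup_{D,D',O}\big\{\Pr[Z_v\in O\mid D]-e^\epsilon\Pr[Z_v\in O\mid D']\big\},$$

where $O$ is an event and $D,D'$ differ in one record, held by any node.

Thus $Z_v$ is $(\epsilon,\delta)$-DP if and only if $\delta_T(\epsilon)\le\delta$. The profile of the pair $\mathcal N(0,1)$, $\mathcal N(\gamma,1)$ is

$$\delta_G(\epsilon,\gamma)=\Phi(\gamma/2-\epsilon/\gamma)-e^\epsilon\Phi(-\gamma/2-\epsilon/\gamma).$$

We use Gaussian composition (Dong et al., 2022) in the following form. Suppose that, given any common past, the next terms of two sequences of length $T$ are Gaussian with covariance $\sigma^2I$ and with means at distance at most $\Delta$. Then the profile of the two sequences is at most $\delta_G(\epsilon,\sqrt T\Delta/\sigma)$.

With full local subgradients, publishing all inputs therefore corresponds to the parameter $2L/(qs)$. A trusted curator who runs a single model and publishes only the average input achieves

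$$\gamma=\frac{2L}{qs\sqrt n}.\tag{3}$$

The sensitivity $2L/q$ used here does not apply directly to one sampled subgradient. Lemma 3 in Appendix A accounts for the difference.

## 3. REGULARIZERS AND PRIVACY AMPLIFICATION

### 3.1 Selective Regularizers

The set $\partial h(X(u))$ consists of the dual states that give the same model as $u$. Its dimension counts the directions in which the model is pinned.

*Definition 2.* The regularizer $h$ is *selective* if the set

$$S_h=\{u:\ 0<\dim\partial h(X(u))<m\}$$

has positive Lebesgue measure.

The set $S_h$ is Borel, since each set $\{u:\dim\partial h(X(u))\ge k\}$ is a projection of a $\sigma$-compact set. For the elastic net, the dimension is the number of zero coefficients.

To see why selection matters, consider

$$\ell(x)=\max_{|r|\le1}\{r[x]_1-r^2/2+[x]_2\cos\omega r\}.$$

This loss is convex and $\sqrt2$-Lipschitz for every $\omega$. At a point $(r,0)$ with $|r|<1$, its gradient is $(r,\cos\omega r)$. Convexity thus allows a gradient to oscillate arbitrarily fast along a null set, and a selective regularizer keeps the model on such a set. A record can then emit a signal too rapid for gossip to disperse.

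### 3.2 Privacy Guarantee

The first theorem is proved in Appendix A.

*Theorem 1.* (Amplification). If $h$ is not selective, then for all $W,v,q,L,s$ and all $\epsilon\ge0$,

$$\lim_{T\to\infty}\delta_T(\epsilon)=\delta_G(\epsilon,\gamma),$$

with $\gamma$ given by (3).

The supremum over datasets is taken before the limit, so the guarantee is uniform over all convex Lipschitz losses. It also covers the records of the observed node. The converse is proved in Appendix B.

*Theorem 2.* (No Amplification). Let $h$ be selective. There are $c,L_0>0$ depending only on $h$, and for each $L\ge L_0$ an integer $n_0$, such that the following holds for all $n\ge n_0$ and all $W,v,q$. Let $i$ be a node whose row of $W$ equals that of $v$, for example $i=v$. If

$$s\le c\,w_{vv}\sqrt{1+\lambda_{\min}}\;L/q,\tag{4}$$

then for all large $T$ there are an event $O$ and datasets $D,D'$, differing in one record of node $i$, with

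$$\Pr[Z_v\in O\mid D]\ge0.9,\qquad \Pr[Z_v\in O\mid D']\le0.1.$$

The hard record depends on $T$. The attack succeeds for every choice of its subgradients.

*Remark 1.* The upper bound in Theorem 1 also holds for an observer of the outgoing messages $z_v(t)+t\zeta_v(t)$, which is the view considered by Koskela and Kulkarni (2025). With $n-1$ in place of $n$, it protects the other nodes' records against node $v$ itself, who knows $Z_v$ and its own data and randomness. Both variants are proved in Appendix A.4. Theorem 2 also applies to such a curious node, for instance when $W$ is the Kronecker product of a ring matrix with $\frac12\mathbf 1_2\mathbf 1_2^\top$. We do not treat a node that reads its neighbors' messages separately.

The proof of Theorem 1 uses compactness and gives no rate. In two standard cases a polynomial horizon suffices, as shown in Appendix C.

*Theorem 3.* (Rate). Suppose that either

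a) $h(x)=\frac\mu2\|x\|^2$, or

b) $h$ is separable across coordinates, and records are restricted to generalized linear losses, meaning $g_\ell(x)=\vartheta(\langle a,x\rangle)a$ with $\|a\|=1$ and $\vartheta:\mathbb R\to[-L,L]$ non-decreasing.

Then, for an absolute constant $C$ and all $T$,

$$\delta_T(\epsilon)\le\delta_G(\epsilon,\gamma)+e^\epsilon\big(2mn\chi(1+L/s)\big)^C\,T^{-1/12}.$$

The exponents are not optimized, and the bound is not intended for practical horizons.

### 3.3 Privacy-Utility Tradeoff

*Corollary 1.* (Centralized Utility). Let $h$ be non-selective, $0<\epsilon\le1$ and $0<\delta\le1/3$. Set

$$\sigma^2=\frac{12L^2T\log(1/\delta)}{n\,q^2\epsilon^2},$$

which is the variance of Liu et al. (2022) divided by $n$. Then each $Z_v$ is $(\epsilon,\delta)$-DP for all large $T$, and

$$\limsup_{T\to\infty}\mathbb E\|\tilde x_v-x^*\|^2\le\frac{48\,mL^2\log(1/\delta)}{\mu^2n^2q^2\epsilon^2}.$$

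**Proof.** Here $\gamma=\epsilon/\sqrt{3\log(1/\delta)}$, so $\gamma^2/2+\gamma\sqrt{2\log(1/\delta)}<\epsilon$. The Gaussian tail bound gives $\delta_G(\epsilon,\gamma)<\delta$, and Theorem 1 yields privacy.

Let $y(t)=X(-\bar z(t)/A(t))$, and let $\tilde y$ be its weighted average. The dual averaging inequality (Liu et al., 2022, Lemma 5) gives

$$\sum_{t\le T}t\big(\langle\bar\zeta(t),y(t)-x^*\rangle+h(y(t))-h(x^*)\big)\le\frac1\mu\sum_{t\le T}\|\bar\zeta(t)\|^2.$$

Given the past, the expression in parentheses has mean at least

$$F(y(t))-F(x^*)-2L\max_j\|x_j(t)-y(t)\|.$$

By (2), the maximum has $L^2$ norm at most $2\chi M/(\mu t)$. Independence of the noises gives $\mathbb E\|\bar\zeta(t)\|^2\le L^2+m\sigma^2/n$. Strong convexity now yields

$$\mathbb E\|\tilde y-x^*\|^2\le\frac{4(L^2+m\sigma^2/n+4L\chi M)}{\mu^2(T+1)}\longrightarrow\frac{4ms^2}{\mu^2n}.$$

Finally, $\|\tilde x_v-\tilde y\|_{L^2}\le4\chi M/(\mu T)\to0$. ∎

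This is the order of the centralized bound for $nq$ pooled records (Bassily et al., 2014).

*Corollary 2.* (Dichotomy). Take the $n$-node ring with weights $1/3$. Fix $h$, $q$, $L$, $0<\epsilon\le1$ and $0<\delta\le1/3$, with $L\ge L_0$ if $h$ is selective. Let $s_n$ be the infimum of all $s$ with $\limsup_T\delta_T(\epsilon)\le\delta$. As $n\to\infty$,

$$s_n^2=\begin{cases}\Theta(1/n)&\text{if $h$ is not selective},\\ \Theta(1)&\text{if $h$ is selective}.\end{cases}$$

**Proof.** The first case is Theorem 1. On the ring, $w_{vv}=1/3$ and $\lambda_{\min}\ge-1/3$, so the threshold in (4) is bounded below independently of $n$. Below that threshold, $\delta_T(\epsilon)\ge0.9-0.1e>1/3$ for large $T$. Conversely, Lemma 3 and Gaussian composition give $\limsup_T\delta_T(\epsilon)\le\delta_G(\epsilon,2L/(qs))$ for every $h$. ∎

## 4. EXAMPLES

### 4.1 Setup

Let $m\ge2$, $\lambda>0$ and $h=\frac\mu2\|x\|^2+p(x)$. We apply Corollary 2 to common penalties $p$. For each selective example we exhibit an open subset of $S_h$.

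### 4.2 Results

| Penalty $p$ | Dual states in $S_h$ | $s_n^2$ |
|---|---|---|
| Zero, Huber, or any differentiable penalty | None | $\Theta(1/n)$ |
| $\lambda\lVert x\rVert_2$ | None, as $\partial h(0)$ has dimension $m$ | $\Theta(1/n)$ |
| $\lambda\lVert x\rVert_1$ | One coordinate above $\lambda$ in magnitude, one below | $\Theta(1)$ |
| Group lasso, at least two disjoint groups | One group norm above $\lambda$, one below | $\Theta(1)$ |
| Nuclear norm, size at least $2\times2$ | One singular value above $\lambda$, one below | $\Theta(1)$ |
| Indicator of the unit ball | $\lVert u\rVert>\mu$ | $\Theta(1)$ |

The second row shows that non-smoothness of $h$ is not itself the obstruction. The first and third rows show that smoothing the $\ell_1$ penalty at any fixed width changes the long-run noise variance by a factor of order $n$.

Restricting the losses also helps. By Theorem 3, a hinge-loss SVM keeps the full amplification under both the ridge and the elastic net.

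## REFERENCES

Annamalai, M.S.M.S. (2024). It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. *arXiv:2407.06496*.

Bassily, R., Smith, A., and Thakurta, A. (2014). Private empirical risk minimization: Efficient algorithms and tight error bounds. In *FOCS*, 464–473.

Bellet, A., Cyffers, E., Frey, D., Gaudel, R., Lerévérend, D., and Taïani, F. (2025). Unified privacy guarantees for decentralized learning via matrix factorization. *arXiv:2510.17480*.

Cyffers, E. and Bellet, A. (2022). Privacy amplification by decentralization. In *AISTATS*.

Cyffers, E., Even, M., Bellet, A., and Massoulié, L. (2022). Muffliato: Peer-to-peer privacy amplification for decentralized optimization and averaging. In *NeurIPS*.

Dong, J., Roth, A., and Su, W.J. (2022). Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 84(1), 3–37.

Duchi, J.C., Agarwal, A., and Wainwright, M.J. (2012). Dual averaging for distributed optimization: Convergence analysis and network scaling. *IEEE Transactions on Automatic Control*, 57(3), 592–606.

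Feldman, V., Mironov, I., Talwar, K., and Thakurta, A. (2018). Privacy amplification by iteration. In *FOCS*.

Koskela, A. and Kulkarni, T. (2025). Differential privacy of decentralized learning: Centralized rate conditions and nearly tight guarantees. *arXiv:2505.19969*, revised version.

Lee, S. and Wright, S.J. (2012). Manifold identification in dual averaging for regularized stochastic online learning. *Journal of Machine Learning Research*, 13, 1705–1744.

Liu, C., Johansson, K.H., and Shi, Y. (2022). Private stochastic dual averaging for decentralized empirical risk minimization. *IFAC-PapersOnLine*, 55(13), 43–48.

Liu, C., Johansson, K.H., and Shi, Y. (2023). Distributed empirical risk minimization with differential privacy. *arXiv:2302.10520*.

Rauch, J. and Taylor, B.A. (1977). The Dirichlet problem for the multidimensional Monge–Ampère equation. *Rocky Mountain Journal of Mathematics*, 7(2), 345–364.

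Xiao, L. (2010). Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research*, 11, 2543–2596.

Zajíček, L. (1979). On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Mathematical Journal*, 29(3), 340–348.

## Appendix A. PROOF OF THEOREM 1

### A.1 Two Lemmas on Convex Functions

The volume comparison in the next proof is the one behind the superadditivity of Monge–Ampère measures (Rauch and Taylor, 1977). We apply it to individual subgradient selections.

*Lemma 1.* Let $\ell$ be convex and $L$-Lipschitz. For almost every $u$ with $\partial h(X(u))=\{u\}$, the function $\ell$ is differentiable at $X(u)$.

**Proof.** First let $f$ be smooth and convex with bounded Hessian, and put $\Psi(u)=u+\nabla f(X(u))$. This map is Lipschitz. It is injective, because $\Psi(u)\in\partial(h+f)(X(u))$ determines $X(u)$, and hence $u$.

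Almost everywhere, its Jacobian is $\det(I+HJ)$, where $H=\nabla^2f(X(u))$ and $J=\nabla^2h^*(u)$ are positive semidefinite. This determinant is at least $1$. The area formula gives

$$|\Psi^{-1}(V)|\le|V|\quad\text{for every open set }V.\tag{A.1}$$

By Fatou's lemma, (A.1) also holds for pointwise limits of such maps.

For $p\in\mathbb R^m$ and $\eta>0$, let $\ell_{\eta,p}(x)=\mathbb E\,\ell(x+\eta(\xi+p))$. Write $\ell'(x;\cdot)$ for the directional derivative. As $\eta\downarrow0$, dominated convergence gives, at every $x$,

$$\nabla\ell_{\eta,p}(x)=\mathbb E\Big[\xi\,\frac{\ell(x+\eta(\xi+p))-\ell(x)}\eta\Big]\longrightarrow g^p(x):=\nabla_p\,\mathbb E\,\ell'(x;\xi+p).$$

Passing to the limit in the subgradient inequality shows that $g^p(x)\in\partial\ell(x)$.

Suppose $g^p(x)=g^0(x)$ for all rational $p$. Then $p\mapsto\mathbb E\,\ell'(x;\xi+p)$ is affine. It lies within $L\sqrt m$ of the positively homogeneous function $\ell'(x;\cdot)$, which must therefore be linear. So $\ell$ is differentiable at $x$.

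It remains to show that, for each fixed $p$, the set

$$\{u:\ \partial h(X(u))=\{u\},\ g^p(X(u))\ne g^0(X(u))\}$$

is null. Otherwise, by Lusin's theorem, it contains a compact set $K$ with $|K|>0$ on which $g^0\circ X$ and $g^p\circ X$ are continuous. For $\theta\in[0,1]$, let

$$\Psi_\theta(u)=u+(1-\theta)g^0(X(u))+\theta g^p(X(u)).$$

Each $\Psi_\theta$ satisfies (A.1), so the compact set $\Psi_\theta(K)$ has measure at least $|K|$.

These sets are pairwise disjoint. Indeed, suppose $\Psi_\theta(u)=\Psi_{\theta'}(u')$ with $u,u'\in K$. This vector is a subgradient of the strongly convex function $h+\ell$ at both $X(u)$ and $X(u')$, so $X(u)=X(u')$. The definition of $K$ then gives $u=u'$ and $\theta=\theta'$. But $\mathbb R^m$ cannot contain uncountably many disjoint sets of positive measure. ∎

Define

$$\operatorname{osc}_\ell(u,r)=\sup_{\|u'-u\|<r}\|g_\ell(X(u'))-g_\ell(X(u))\|\le2L.$$

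*Lemma 2.* If $h$ is not selective, then for every $R$,

$$\lim_{r\downarrow0}\ \sup_\ell\int_{\|u\|\le R}\operatorname{osc}_\ell(u,r)\,du=0.$$

**Proof.** Take any records $\ell_k$ and radii $r_k\to0$. Normalize $\ell_k(0)=0$ and pass to a subsequence converging locally uniformly to a convex function $\ell$. By dominated convergence, it suffices to show that $\operatorname{osc}_{\ell_k}(u,r_k)\to0$ almost everywhere. Since $|S_h|=0$, there are two cases.

If $\dim\partial h(X(u))=0$, Lemma 1 lets us assume that $\ell$ is differentiable at $X(u)$. Whenever $x_k\to X(u)$, every limit point of $g_{\ell_k}(x_k)$ lies in the singleton $\partial\ell(X(u))$. Hence the oscillation tends to zero.

Now let $\dim\partial h(X(u))=m$. The convex sets $\partial h(x)$ are disjoint, so only countably many have dimension $m$, and their boundaries are null. We may thus assume that $u$ is interior to one of them. Then $X$ is constant near $u$, and the oscillation is eventually zero. ∎

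### A.2 Gaussian Input Laws

Let $P_D$ be the law of $(\zeta(t))_{t\le T}$, and let $\mathcal F_t$ be generated by the first $t$ inputs. We say that a law *has drift* $d$ if, given $\mathcal F_{t-1}$, the $\zeta_j(t)$ are independent with laws $\mathcal N(d_j(t),\sigma^2I)$. Put

$$G_j=\frac1q\sum_{\ell\in D_j}g_\ell\circ X,$$

and let $\bar P_D$ have drift $G_j(u_j(t))$.

*Lemma 3.* If $\sigma\ge2L$, then $\mathrm{KL}(P_D\|\bar P_D)\le nL^4/(s^4T)$.

**Proof.** Fix a node, a step and the past. Let $V,V'$ be independent copies of the centered sampled subgradient. Then $\|V\|\le2L$ and $\mathbb E\|V\|^2\le L^2$. The chi-squared divergence between the two conditional laws is

$$\mathbb E\,e^{\langle V,V'\rangle/\sigma^2}-1\le L^4/\sigma^4,$$

because $e^a\le1+a+a^2$ for $|a|\le1$. It dominates the KL divergence. Sum over nodes and steps. ∎

By Pinsker's inequality, replacing $P_D$ with $\bar P_D$ costs $\mathcal O(T^{-1/2})$ in total variation, uniformly in $D$.

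Let $Q_{u_0}$ have the constant drift $-u_0$ at every node. By (1), and since $1/n\le(W^{2k})_{jj}\le1/n+\beta^{2k}$, under this law

$$u_j(t)\sim\mathcal N\Big(\frac{t-1}{t+1}u_0,\ \big(1+\mathcal O(1/t)\big)\frac{4s^2T}{3nt}\,I\Big).\tag{A.2}$$

### A.3 Upper Bound

Let $D,D'$ differ at node $i$, and let $G'_j$ correspond to $D'$. Put $c(0)=0$ and $c(t)=(G'_i-G_i)(u_i(t))$, so that $\|c(t)\|\le2L/q$.

Let $\tilde P$ have drift $G_j(u_j(t))+c(t)/n$. This law spreads the effect of the changed record evenly over all nodes. Its drift differs from that of $\bar P_D$ by at most $2L/(q\sqrt n)$ in Frobenius norm. Gaussian composition gives

$$\bar P_D(Z_v\in O)\le e^\epsilon\tilde P(Z_v\in O)+\delta_G(\epsilon,\gamma).\tag{A.3}$$

We show that $Z_v$ has almost the same law under $\tilde P$ and $\bar P_{D'}$. The argument combines a shift of the noise, in the spirit of Feldman et al. (2018), with the Poisson-equation corrector of averaging theory.

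Solve $(I-W)\phi=e_i-\mathbf 1/n$. Add a multiple of $\mathbf 1$ to $\phi$ so that $\psi=W\phi$ has $\psi_v=0$. Then $\|\psi\|_\infty\le2\chi$. For $\zeta\sim\tilde P$, define

$$\zeta'_j(t)=\zeta_j(t)+\phi_jc(t)-\tfrac{t-1}t\psi_jc(t-1).$$

Induction in (1) shows that the states generated by $\zeta'$ satisfy

$$z'_j(t+1)=z_j(t+1)+t\psi_jc(t).$$

Consequently $Z'_v=Z_v$ and $\|u'_j(t)-u_j(t)\|\le8\chi L/t$.

The shift at time $t$ is $\mathcal F_{t-1}$-measurable, so $\zeta$ and $\zeta'$ generate the same filtration. We have $\phi_j+1/n=\psi_j+\mathbb 1_{j=i}$. Hence the drift of $\zeta'_j(t)$ exceeds the value $G'_j(u'_j(t))$ prescribed by $\bar P_{D'}$ by

$$E_j(t)=G'_j(u_j(t))-G'_j(u'_j(t))+\psi_j\big(c(t)-\tfrac{t-1}tc(t-1)\big).$$

Note that $\|E_j(t)\|\le10\chi L$. The chain rule gives

$$\mathrm{KL}\big(\operatorname{law}(\zeta')\,\|\,\bar P_{D'}\big)=\frac1{2s^2T}\sum_{t,j}\mathbb E_{\tilde P}\|E_j(t)\|^2.\tag{A.4}$$

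Set $\omega_t(r)=\max_j\sup_\ell\mathbb E_{\tilde P}\operatorname{osc}_\ell(u_j(t),r)$. For $t\ge2$, (2) and Markov's inequality give

$$\mathbb E_{\tilde P}\|c(t)-c(t-1)\|\le2\omega_t(r)+32\chi LM/(rt).$$

If $r>8\chi L/t$, the first difference in $E_j(t)$ has expected norm at most $\omega_t(r)$. Hence, for an absolute constant $C$,

$$\mathbb E_{\tilde P}\|E_j(t)\|^2\le C\chi^3L^2\Big(\frac{\omega_t(r)}L+\frac M{rt}+\frac1t\Big).\tag{A.5}$$

For smaller $r$, (A.5) follows directly from $\|E_j(t)\|\le10\chi L$.

The drift of $\tilde P$ has norm at most $3L$ at each node, so $\mathbb E_{Q_0}(d\tilde P/dQ_0)^2\le e^{9nL^2/s^2}$. By Cauchy–Schwarz,

$$\omega_t(r)^2\le2L\,e^{9nL^2/s^2}\max_j\sup_\ell\mathbb E_{Q_0}\operatorname{osc}_\ell(u_j(t),r).$$

Fix $\alpha\in(0,1)$. For large $T$ and $\alpha T\le t\le T$, the variance in (A.2) lies in $[s^2/n,\,2s^2/(\alpha n)]$. These Gaussian laws are tight and have uniformly bounded densities. Lemma 2 therefore gives $\omega_t(r)\to0$ as $r\to0$, uniformly in such $t,T$ and in $D,D'$.

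The terms with $t<\alpha T$ contribute at most $50\alpha n\chi^2L^2/s^2$ to (A.4). Recall that $M=\mathcal O(\sqrt T)$. Let $T\to\infty$, then $r\to0$, then $\alpha\to0$. This shows that (A.4) tends to zero uniformly in $D,D'$. Pinsker's inequality, the identity $Z'_v=Z_v$, (A.3) and Lemma 3 now give

$$\limsup_T\delta_T(\epsilon)\le\delta_G(\epsilon,\gamma).$$

### A.4 Lower Bound and Other Views

Let one record of node $i$ be $\pm L[x]_1$, and let all other records be zero. Put $e(t)=z_v(t)-\bar z(t)$. Summation by parts gives

$$\frac1T\sum_{t\le T}\frac{z_v(t+1)-z_v(t)}t=\frac1T\sum_{t\le T}\bar\zeta(t)+\frac{e(T+1)}{T^2}+\frac1T\sum_{t=2}^T\frac{e(t)}{t(t-1)}.$$

By (2), the last two terms are $\mathcal O(T^{-1/2}\log T)$ in $L^2$. The first coordinate of this observable statistic thus converges in law to $\mathcal N(\pm L/(nq),s^2/n)$. Threshold tests give $\liminf_T\delta_T(\epsilon)\ge\delta_G(\epsilon,\gamma)$, for every $h$. This completes the proof of Theorem 1. ∎

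For the message view in Remark 1, normalize $\phi_v=0$ instead of $\psi_v=0$. The shift changes the message of $v$ by $t\phi_vc(t)=0$, and the rest of Section A.3 is unchanged.

For a curious node $v\ne i$, spread $c(t)$ evenly over the other $n-1$ nodes, and solve

$$(I-W)\phi=e_i-\frac{\mathbf 1-e_v}{n-1},\qquad \psi_v=0.$$

Then $\phi_v=0$ as well, so the shift preserves both $Z_v$ and $\zeta_v$. Given these, the law of the samples and noises of $v$ depends only on $D_v$. Revealing them is therefore post-processing.

## Appendix B. PROOF OF THEOREM 2

If $\gamma\ge4$, the sign of the statistic in Section A.4 has limiting error at most $\Phi(-2)<0.1$. We may therefore assume $\gamma<4$. By Lemma 3, it suffices to achieve error at most $0.06$ under the laws $\bar P$.

### B.1 The Records

We first place a set of models on the graph of a difference of convex functions, following the classical description of singular sets (Zajíček, 1979).

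For $u\in S_h$, the set $\partial h(X(u))$ contains a segment along which some coordinate varies. By countability, after relabeling coordinates, there are rationals $a_-<a_+$, an integer $R\ge1$, and a compact set $U\subset S_h$ with $|U|>0$, such that for all $u\in U$:

- $\|u\|\le R$ and $\|X(u)\|\le R$;
- $\partial h(X(u))$ contains points $p_\pm$ with $\|p_\pm\|\le R$ and $[p_\pm]_m=a_\pm$.

Set $L_0=R$, $\kappa=(a_+-a_-)/(8R)$ and $c=\kappa/60$. Define

$$h_\pm(x)=\max\{\langle p,x\rangle-h^*(p):\ \|p\|\le R,\ [p]_m=a_\pm\}.$$

These functions are convex, $R$-Lipschitz, and affine in $[x]_m$ with slopes $a_\pm$. The Fenchel equality gives $h_+=h_-=h$ on $X(U)$. Since the slopes differ, a point $x\in X(U)$ is determined by its first $m-1$ coordinates, which we denote by $x^\circ$.

Each level set of $u\mapsto X(u)^\circ$ in $U$ thus lies in one subdifferential of dimension less than $m$, and is null. The image of Lebesgue measure on $U$ under this map is therefore atomless and compactly supported.

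Take cubic grids in $\mathbb R^{m-1}$ with mesh tending to zero, translated so that cube boundaries have zero image measure. For each grid, let $y_k$ be the centers of the cubes meeting $X(U)^\circ$. Let $U_k$ be the set of $u\in U$ with $X(u)^\circ$ in the open cube $k$. Then $\max_k|U_k|\to0$, and eventually $\|y_k\|\le2R$.

Given signs $b_k\in\{\pm1\}$, put $b(u)=\sum_kb_k\mathbb 1_{U_k}(u)$. For independent uniform signs and any $f\in L^2(\mathbb R^m)$,

$$\mathbb E\langle b,f\rangle^2\le\max_k|U_k|\,\|f\|_2^2.$$

Let $(f_j)$ be dense in the unit sphere of $L^2$. On each grid, fix signs with $\sum_{j\ge1}2^{-j}\langle b,f_j\rangle^2\le\max_k|U_k|$. Since $\|b\|_2^2\le|U|$,

$$b\rightharpoonup0\ \text{ weakly in }L^2\text{ as the mesh tends to zero}.\tag{B.1}$$

Now define

$$\ell_b(x)=\frac L{4R}\Big(\max_k\big\{h_{b_k}(x)+\langle y_k,x^\circ\rangle-\tfrac12\|y_k\|^2\big\}-\tfrac{a_++a_-}2[x]_m\Big).$$

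This loss is convex and $L$-Lipschitz. If $u\in U_k$, then $h_+=h_-$ at $X(u)$, and $y_k$ is the unique center nearest to $X(u)^\circ$. Only piece $k$ is active near $X(u)$. Every subgradient selection therefore satisfies

$$[g_{\ell_{\pm b}}(X(u))]_m=\pm\kappa L\,b(u)\qquad\text{whenever }b(u)\ne0.\tag{B.2}$$

Let $u_0\in U$ be a Lebesgue density point of $U$. In the dataset $D^\pm$, one record of node $i$ is $\ell_{\pm b}$. Every other record in the network is $-\langle u_0,x\rangle$.

### B.2 Time Spent in $U$

Let $\mathcal I=\{t:T/2<t\le T\}$, and fix $t\in\mathcal I$. By (1), $z_v(t)$ is a function of the sequence $(W^{t-\tau}\zeta(\tau))_v$, $\tau<t$. Under $Q_{u_0}$ its terms are independent Gaussians. The drift of $\bar P_{D^\pm}$ differs from that of $Q_{u_0}$ only at node $i$, and there by at most $2L/q$.

By the chain rule and convexity of KL divergence, the divergence of the law of $u_v(t)$ under $\bar P_{D^\pm}$ from its law under $Q_{u_0}$ is at most

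$$\frac{2L^2}{q^2s^2T}\sum_{k=1}^{T}\frac{((W^k)_{vi})^2}{(W^{2k})_{vv}}=\frac{\gamma^2}2+o(1).$$

Here we used that the summands tend to $1/n$. For large $T$ the bound is at most $9$.

Condition (4) gives $s\le L$, so the variance in (A.2) is eventually between $s^2/n$ and $3L^2/n$. Let $p_0$ be defined by $(9+\log2)/\log(1/p_0)=0.01$. Since $u_0$ is a density point, there is $n_0(h,L)$ such that $Q_{u_0}(u_v(t)\notin U)\le p_0$ for $n\ge n_0$ and large $T$. Data processing applied to this event gives

$$\bar P_{D^\pm}(u_v(t)\notin U)\le0.01,$$

uniformly in $t\in\mathcal I$ and in the grid.

Put $B_t=b(u_v(t))$ and $N=\sum_{t\in\mathcal I}B_t^2$. As $u_v(t)$ has a density, $B_t^2=\mathbb 1_U(u_v(t))$ almost surely. Markov's inequality yields

$$\bar P_{D^\pm}(N<T/4)\le0.02.\tag{B.3}$$

### B.3 The Test

Equality of the two rows gives $z_i=z_v$ and $w_{vi}=w_{vv}$. The adversary computes

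$$\Lambda=\sum_{t\in\mathcal I}B_t\Big[\frac{z_v(t+1)-z_v(t)}t+\Big(1-\frac{w_{vv}}q\Big)u_0\Big]_m.$$

Let $\nu(t)$ denote the input minus its drift, and put $\rho_t=[((W-I)z(t))_v]_m/t$. By (1) and (B.2), under $\bar P_{D^\pm}$,

$$\Lambda=\pm\frac{\kappa w_{vv}L}qN+\sum_{t\in\mathcal I}B_t[(W\nu(t))_v]_m+\sum_{t\in\mathcal I}B_t\rho_t.\tag{B.4}$$

The first sum is a martingale with second moment at most $\lceil T/2\rceil\sigma^2$.

For the second sum, put $K=2/(1+\lambda_{\min})\ge1$. By (1), the drifts contribute at most $2\chi\sqrt nL$ to $|\rho_t|$. The noises contribute variance at most

$$\sigma^2\sum_{k\ge1}\big((W-I)^2W^{2k}\big)_{vv}\le\sigma^2\max_{\lambda\in\operatorname{spec}W}\frac{\lambda^2(1-\lambda)}{1+\lambda}\le K\sigma^2.$$

Thus $\|\rho_t\|_{L^2}\le\sqrt K\sigma+2\chi\sqrt nL$.

To control the cross terms, fix $T$ and refine the grid. Given $\mathcal F_{t-2}$, the state $z(t)$ is Gaussian with a fixed covariance and a random mean $\mathbf m$. Its component $z_v(t)$ is non-degenerate, and $\rho_t$ is linear in $z(t)$. Therefore

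$$\mathbb E[B_t\rho_t\mid\mathcal F_{t-2}]=\int b(u)k_{\mathbf m}(u)\,du,$$

where $k_{\mathbf m}$ is an affine function times a Gaussian density.

The map $\mathbf m\mapsto k_{\mathbf m}$ is continuous into $L^2$ and does not depend on the grid. By (B.1), the integral tends to zero uniformly for $\mathbf m$ in compact sets. It is also at most $C_T(1+\|\mathbf m\|)$ in absolute value. All moments of $\mathbf m$ are bounded uniformly in the grid, because the drifts are bounded. Hence the conditional expectation tends to zero in $L^2$.

For $\tau<t$, the variable $B_\tau\rho_\tau$ is $\mathcal F_{t-2}$-measurable and bounded in $L^2$. It follows that $\mathbb E[B_\tau\rho_\tau B_t\rho_t]\to0$ as the mesh tends to zero.

Choose $T$ large, and then choose the grid fine enough for both $D^+$ and $D^-$. The two sums in (B.4) together have $L^2$ norm at most $2\sqrt K\,sT$. By Chebyshev's inequality and (4), their total reaches $\kappa w_{vv}LT/(4q)$ in absolute value with probability at most

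$$\frac{64Ks^2q^2}{\kappa^2w_{vv}^2L^2}\le\frac{128}{3600}<0.04.$$

Together with (B.3), this shows that the test $\{\Lambda>0\}$ errs with probability at most $0.06$ under either dataset. ∎

## Appendix C. PROOF OF THEOREM 3

We first show that in both cases, for all $u_0$ and all $r,\varsigma>0$,

$$\mathbb E\operatorname{osc}_\ell(u_0+\varsigma\xi,r)\le4m^2Lr/\varsigma.\tag{C.1}$$

*Case a).* Rescale so that $X(u)=u$. The function $f(y)=\ell(u+y)-\ell(u)-\langle g_\ell(u),y\rangle$ is convex and non-negative. Hence $\operatorname{osc}_\ell(u,r)\le r^{-1}\max_{\|y\|\le2r}f(y)$. This ball lies in the convex hull of the points $\pm\varrho e_k$, where $\varrho=2r\sqrt m$. Thus

$$\operatorname{osc}_\ell(u,r)\le\frac1r\sum_{k=1}^m\big(\ell(u+\varrho e_k)+\ell(u-\varrho e_k)-2\ell(u)\big).$$

The function $u_0\mapsto\mathbb E\,\ell(u_0+\varsigma\xi)$ has an $L/\varsigma$-Lipschitz gradient. Each summand therefore has mean at most $\varrho^2L/\varsigma$, which gives (C.1).

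*Case b).* The map $X$ acts coordinatewise and is non-decreasing. Put $f(u)=\vartheta(\langle a,X(u)\rangle)$ and $d=\operatorname{sign}(a)$. Then

$$\operatorname{osc}_\ell(u,r)\le f(u+rd)-f(u-rd).$$

The two shifted Gaussian laws are within $r\sqrt m/\varsigma$ in total variation, and $|f|\le L$. This gives (C.1).

Below, $\lesssim$ hides factors polynomial in $m$, $n$, $\chi$ and $1+L/s$. We may assume $\sigma^2\ge4nL^2$, since otherwise the claimed bound exceeds $1$.

Let $t\ge4$, $\theta=\min\{1/4,\,s^2/(nL^2)\}$ and $k=\lceil\theta t\rceil\le t/2$. Under $\tilde P$, condition on $\mathcal F_{t-k-1}$. The likelihood ratio of the next $k$ inputs against zero drift has second moment at most $e^{9nkL^2/\sigma^2}\le e^{18}$. With zero drift, (1) makes $u_j(t)$ conditionally an isotropic Gaussian with variance

$$\varsigma^2\ge\frac{\sigma^2k(t/2)^2}{nA(t)^2}\ge\frac{\theta\sigma^2}{4nt}.$$

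Take $r=\sigma t^{-5/6}$. Cauchy–Schwarz and (C.1) give $\omega_t(r)\lesssim Lt^{-1/6}$. Also $M/(rt)\lesssim t^{-1/6}$. By (A.5), the divergence (A.4) is $\lesssim T^{-1/6}$. Pinsker's inequality, (A.3) and Lemma 3 complete the proof. ∎
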